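# Risk aversion in tree search and tabular AlphaZero

Claude

*Autonomous unpublished manuscript*

## Abstract

AlphaZero is built to maximize expected reward. We show that, in an asymptotic regime, its tabular version behaves as an exponential-utility maximizer with absolute risk aversion $3/(c\sqrt N)$. Here $c$ is the exploration constant and $N$ is the number of simulations per search. The result covers every finite, finite-horizon Markov decision process with bounded rewards, whose means may be perturbed on the scale $1/(c\sqrt N)$. It assumes that $c$ is large, that $N$ exceeds a fixed power of $c$, and that the number of simulations is randomized by a fraction $1/\sqrt c$.

A single search shifts the log odds of nearly tied actions in proportion to their certainty equivalents. Training from a uniform prior, with root noise at most a small multiple of $c^{-2}$, turns this shift into a lasting and almost exclusive preference. Among optimal policies it selects those of least return variance, and it can settle on an action of strictly lower mean. For one choice between a safe and a risky action of equal mean, noiseless training becomes fully risk-averse as $N\to\infty$, for every fixed $c$ and without randomization. We also compute the leading bias of UCB and UCT among tied actions, which is of order $1/\log N$.

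## 1 Introduction

A learning algorithm can have an attitude to risk that nobody gave it. Haupt and Narayanan (2022) prove this for ε-Greedy facing one safe and one risky arm. They leave three larger questions open. Does the same happen in sequential problems, and in particular in tree search? What is the risk attitude of optimistic algorithms, which they examine by simulation? And can such behavior be described by a utility function? We address these questions for the search and training rule of AlphaZero (Silver et al., 2018).

Consider their example. One action pays $0$, and the other pays $\pm1$ with equal probability. AlphaZero starts from a prior over the two actions, distributes about $N$ simulations between them, and trains the prior to imitate the resulting visit frequencies. With a large exploration constant $c$, a search from the uniform prior looks neutral: the risky action receives an expected share of about $\frac12-\frac{3}{8c^2}$. But the output of each search is the prior of the next, and the deficit compounds until the risky action has almost disappeared. Adding a bonus $b/(c\sqrt N)$ to the risky action rescues it if $b>3/2$, and fails to do so if $b<3/2$.

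The constant $3/2$ does not depend on the example. We prove three results.

1. **One search** (Theorem 1). In any finite, finite-horizon problem with bounded rewards, the search moves the log odds of nearly tied actions by $\sqrt N/c$ times the difference of their certainty equivalents, to leading order. The utility is exponential with coefficient $3/(c\sqrt N)$. We assume that $c$ is large, that $N$ exceeds a power of $c$, that the budget is slightly randomized, and that the prior gives little weight to clearly inferior actions.

2. **Other optimistic rules** (Theorem 2). When all actions are tied and the budget is randomized in the same way, UCB and UCT favor low variance by an explicit term of order $1/\log N$. A variant with a faster-decaying bonus favors high variance.

3. **Training** (Theorem 3). In the regime of Theorem 1, start tabular AlphaZero from the uniform prior and use little or no root noise. From some generation of order $c^2$ onward, its policy is concentrated, at every state, on the actions that maximize this utility to leading order. For a single safe-or-risky choice with equal means, Proposition 1 dispenses with large $c$ and with randomization.

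Section 2 sets up the model. Sections 3, 4 and 5 prove the three results. Section 6 reviews earlier work, and Section 7 discusses interpretation and limits.

## 2 Model and Definitions

We fix a Markov decision process with finitely many states and at most $K$ actions per state. Action $a$ at state $s$ draws a bounded reward $r$ together with a next state $s'$. Every trajectory terminates within $H$ steps. Let $V$ and $Q$ be the optimal value functions. The actions in $\mathcal O(s)=\{a:Q(s,a)=V(s)\}$ are *optimal*, and the others are *inferior*. Let $\Gamma>0$ be a lower bound on $V(s)-Q(s,a)$ for inferior actions. The *shock* of a step is
$$\zeta=r+V(s')-Q(s,a).$$
It has conditional mean zero, and we write $\sigma^2(s,a)$ for its conditional variance.

To measure risk premia we also fix real numbers $b(s,a)$, the *biases*. An algorithm with parameters $c,N$ observes the rewards $r+b(s,a)/(c\sqrt N)$. The quantities $V,Q,\zeta$ and the word "optimal" always refer to the process without biases. Optimal actions are thus exactly tied if $b=0$, and nearly tied otherwise.

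A *search* from a root state runs simulations one after another. Its nodes are the state-action histories from the root, and an *edge* is a node together with an action. For each action $a$, a node stores the number $n_a$ of simulations that chose $a$ there and their average return $\hat Q_a$ from that node onward. Write $t=\sum_a n_a$. A simulation chooses an action of maximal index $I_a$ at each node, breaking ties in any non-anticipating way, and samples $(r,s')$ afresh.

**Example 1. AlphaZero.** Given a prior $P(a\mid s)$, the index is
$$I_a=\hat Q_a+c_t\,P(a\mid s)\,\frac{\sqrt t}{1+n_a}.\tag{1}$$
For an untried action, $\hat Q_a$ is any value in a fixed bounded interval. On the first arrival at a non-root node, the simulation may stop and replace the remaining return by any estimate in that interval. This accounts for the value network.

We assume $c_t\ge 1/C_0$ and $0\le c_{t+1}-c_t\le C_0/t$ for a fixed $C_0$, and put $c=c_N$. We work in the regime
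$$c\ge c_0,\qquad N\ge c^{2^{H+3}},\tag{2}$$
where $c_0$ is a large constant. A large constant schedule is allowed. So is the published schedule $c_t=c_{\rm init}+\log((t+c_{\rm base}+1)/c_{\rm base})$, for which (2) holds for all large $N$.

**Example 2. UCB and UCT.** Fix $\beta\ge\frac12$. At a state with $K_s$ actions, untried actions are chosen first. After that,
$$I_a=\hat Q_a+\sqrt{\lambda_t/n_a}\,\Big(\frac{t}{K_sn_a}\Big)^{\beta-1/2},$$
where $\lambda_t\asymp\log t$ and $\lambda_{t+1}-\lambda_t=O(1/t)$. Simulations run to termination. For $\beta=\frac12$ this is UCT (Kocsis and Szepesvári, 2006), and for $H=1$ it is UCB. Here we put $c=\sqrt{K_s\lambda_N}$, with $s$ the root.

In both examples, let $w=\lceil N/\sqrt c\,\rceil$. The number $T$ of simulations is uniform on $\mathcal W=\{N,\dots,N+w-1\}$ and independent of the search. The *expected visit distribution* is
$$X(a)=\mathbb E[n_a(T)/T],$$
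where $n_a(t)$ is the count at the root after $t$ simulations.

**Definition 1.** *For a policy $\pi$ that uses only optimal actions, and for $a\in\mathcal O(s)$, let $b^\pi(s,a)$ and $v^\pi(s,a)$ be the expected sums of $b$ and of $\sigma^2$ along a trajectory that starts with $(s,a)$ and then follows $\pi$. Put*
$$F^\pi=b^\pi-\tfrac32v^\pi .$$
*Let $F^*(s,a)=\max_\pi F^\pi(s,a)$. The maximizers of $F^*(s,\cdot)$ in $\mathcal O(s)$ form the set $A^*(s)$ of **preferred** actions.*

By backward induction, $F^\pi=F^*$ whenever $\pi$ uses only preferred actions. Without biases, the return under $\pi$ is $V(s)$ plus the sum of the shocks, so $v^\pi$ is its variance. Let $G$ be the return with biases, and let $\alpha=3/(c\sqrt N)$. A cumulant expansion gives
$$\mathrm{CE}^\pi(s,a):=-\frac1\alpha\log\mathbb E^\pi\big[e^{-\alpha G}\mid s,a\big]=V(s)+\frac{F^\pi(s,a)}{c\sqrt N}+O(\alpha^2).\tag{3}$$
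Thus the preferred actions are those that maximize, up to $O(\alpha^2)$, the certainty equivalent of an agent with constant absolute risk aversion $\alpha$.

## 3 Risk Aversion of AlphaZero's Search

**Theorem 1.** *Fix $\delta>0$. There are $c_0$ and $C$ such that the following holds under (2). Run the search (1) from $s$. Suppose that each inferior action has prior at most $1/c$ at $s$ and at most $c^{-3}$ at every other state. Let $\pi$ be $P$ conditioned on the optimal actions. Then, for all $a,d\in\mathcal O(s)$ of prior at least $\delta$,*
$$\left|\log\frac{X(a)}{X(d)}-\log\frac{P(a\mid s)}{P(d\mid s)}-\frac{F^\pi(s,a)-F^\pi(s,d)}{c^2}\right|\le\frac{C}{c^2\log c}.$$
*By (3), the shift in log odds equals $\frac{\sqrt N}{c}\big(\mathrm{CE}^\pi(s,a)-\mathrm{CE}^\pi(s,d)\big)$ to the same accuracy.*

The constants are uniform in the prior, and the other optimal actions may have arbitrarily small prior. This uniformity will let us follow training for an unlimited number of generations.

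Two effects produce the factor $3/2$. First, the search tends to equalize the indices, and this makes the share of an action a concave function of its accumulated luck. That contributes $1$. Second, the indices are not quite equal. While an action is being sampled, noise lifts its index above the others, and this lead is luck that has not yet been converted into visits. The lead behaves like a queue, with a mean proportional to the variance. That contributes $\frac12$.

*Proof.* Put $L=\log c$. Constants may depend on the process, the biases, the bounded interval and $C_0$, and, for actions of prior at least $\delta$, on $\delta$. The notation $\tilde O$ hides powers of $L$. We let the search run for $2N$ simulations and write $\bar n=\max(n,N/c^2)$.

For an edge $e$, consider the first $n$ simulations that use $e$, and let $M_e[n]$ be the sum of their shocks from $e$ onward. For each child of $e$, consider also the number of these simulations that move to that child, minus $n$ times the transition probability. These finitely many processes are martingales in $n$ with bounded increments. We freeze them after the last use of $e$. Let $\mathcal G$ be the event that each such martingale $Y$ satisfies, for all $n,n'\le2N$,
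$$|Y[n]-Y[n']|\le L\max(|n-n'|,N/c^2)^{1/2},\qquad |Y[n]|\le\Gamma n/12+c.\tag{4}$$
For the first bound, apply Azuma's maximal inequality between all pairs of points of a grid of mesh $\lceil N/c^2\rceil$. The failure probability is $O(c^4e^{-L^2/C})$. The second bound fails with probability $O(e^{-c/C})$, by the maximal inequality for the exponential supermartingale. Hence
$$\mathbb P(\mathcal G^c)=O(c^{-q})\quad\text{for every fixed }q.\tag{5}$$

Call a step *irregular* if it is an inferior action or an early stop. Let $U_e$ count the irregular steps made so far strictly below $e$. Suppose that $e$ belongs to state $s'$ and action $a'$ and has been used $n$ times. Telescoping the returns gives
$$S_e:=(1+n)\big(\hat Q_{a'}-Q(s',a')\big)=M_e[n]+O\Big(\frac{n}{c\sqrt N}+U_e+1\Big).\tag{6}$$

The first claim uses weaker assumptions on the prior, because Section 5 will need it for the uniform prior.

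**Claim 1.** *Suppose that the optimal actions have total prior at least $1/(2K)$ at every state, and that each inferior action below the root has prior at most $p$. On $\mathcal G$, an edge used $n$ times has $U_e\le C(pc\sqrt n+\sqrt N/c^2)$, and each node makes at most $Cc\sqrt N$ inferior choices.*

*Proof.* The height of a node is the largest possible number of remaining steps. Put $\ell_h=c^{2^{h+1}}$. We show by induction that at a node of height $h$ with count $t$, every outgoing edge and every inferior action $i$ satisfy
$$U_e\le C(pc\sqrt n+\ell_{h-1}),\qquad n_i\le C(P_i\,c\sqrt t+\ell_h).$$
Here $P_i$ is the prior of $i$ at that node. The first bound is trivial for $h=1$. In general it follows from the second bound at lower nodes, since there is at most one early stop per node.

Now use $Cc\sqrt n\le\Gamma n/12+C'c^2$. With (4) and (6), the first bound gives $|S_e|\le\Gamma n/4+C\ell_{h-1}$. Some optimal action has prior at least $1/(2K^2)$, so its index is at least $V-\Gamma/4$ once $t\ge C\ell_{h-1}^2=C\ell_h$. An inferior action satisfies
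$$I_i\le V-\frac{3\Gamma}4+\frac{C\ell_{h-1}+2cP_i\sqrt t}{1+n_i}.$$
From then on it can be chosen only if $1+n_i\le C(\ell_{h-1}+cP_i\sqrt t)$. This proves the second bound. Finally, $\ell_H\le\sqrt N/c^2$ by (2). □

We return to the assumptions of the theorem, so that $U_e=O(\sqrt N/c^2)$.

**Claim 2.** *On $\mathcal G$, at every node with count $t$, every optimal action $i$ satisfies*
$$n_i=\pi_it+O\big(Lc^{-1}\sqrt{N\bar n_i}\big).$$

*Proof.* By (4) and (6), $|S_i|\le CL\sqrt{\bar n_i}$. Let $j$ be another optimal action. If $i$ is chosen at count $t\ge N/c^2$, then $c_t\ge c/2$, and $I_i\ge I_j$ gives
$$P_j(1+n_i)-P_i(1+n_j)\le\frac{S_i(1+n_j)-S_j(1+n_i)}{c_t\sqrt t}\le\frac{CL}c\sqrt{N\bar n_i}.$$
The resulting bound on the left side is trivial for $t<N/c^2$. The left side increases only when $i$ is chosen, and then by at most one. So the bound holds at all times. The middle expression is at most $(CL/c)\sqrt{\bar n_i\bar n_j}$ in absolute value, so exchanging $i$ and $j$ gives the matching lower bound. Now sum over optimal $j$, and use Claim 1 for the inferior choices. □

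Let $\rho_e$ be the probability that $\pi$ uses the edge $e$. Working down the tree with Claims 1 and 2 and the transition martingales in (4), we find that after $t\le 2N$ simulations
$$n_e(t)=\rho_et+O(LN/c)\qquad\text{on }\mathcal G.\tag{7}$$

From now on, all actions are root actions, $V=V(s)$, $b_i=b^\pi(s,i)$ and $v_i=v^\pi(s,i)$. Let $\Omega$ be the set of optimal actions with $\pi_i\ge L^{-6}$. For $i\in\Omega$, write
$$n_i(t)\big(\hat Q_i(t)-V\big)=M_i(t)+R_i(t),$$
where $M_i(t)$ is the sum of the shocks in simulations through $i$. The $M_i$ are martingales in $t$ with bounded increments, and no two of them move at the same time. We record four facts for $N/2\le t\le2N$.

**(a)** On $\mathcal G$, $n_i(t)=\pi_it+O(LN/c)$ and $\sum_{i\in\Omega}(n_i(t)-\pi_it)=O(N/(cL^2))$. For the second statement, an optimal action outside $\Omega$ has $\bar n_i=O(N/L^6)$ by (7). Its deviation is then $O(N/(cL^2))$ by Claim 2, and Claim 1 covers the inferior actions.

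**(b)** On $\mathcal G$, $R_i(t)=\pi_ib_it/(c\sqrt N)+O(L\sqrt N/c^2)$, and $R_i$ has total variation $O(\sqrt N/c)$. Indeed, $R_i$ consists of the biases, which we count with (7), and one bounded term for each irregular step.

**(c)** $\mathbb EM_i(t)^2=\pi_iv_it+O(LN/c)$. The left side is the sum of $\sigma_e^2\,\mathbb En_e(t)$ over the edges from $i$ onward, so this follows from (5) and (7).

**(d)** The index of $i\in\Omega$ has the form
$$I_i=\hat Q_i+\gamma_t\,t^{\beta-1/2}\Big(\frac{\pi_i}{n_i+\omega}\Big)^\beta,\qquad\gamma_t=c+O(1),\quad\gamma_{t+1}-\gamma_t=O(1/N).$$
Here $\beta=\omega=1$ and $\gamma_t=c_tP(\mathcal O(s)\mid s)$.

The rest of the proof uses only (2), (4), (5) and (a)–(d). We carry it out for any $\beta\ge\frac12$ and $\omega\in\{0,1\}$, for use in Section 4. Define
$$y_i=\frac{n_i}{\pi_it}-1,\qquad z_i=\frac{M_i}{\pi_i\gamma_t\sqrt t},\qquad J_i=\frac{\sqrt t}{\gamma_t}(I_i-V)-1.$$
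On $\mathcal G$, both $y_i$ and $z_i$ are $O(L/(c\pi_i))$, and
$$J_i=\frac{z_i+R_i/(\pi_i\gamma_t\sqrt t)}{1+y_i}+\Big(1+y_i+\frac{\omega}{\pi_it}\Big)^{-\beta}-1.$$
Taylor expansion gives
$$J_i=z_i-\beta y_i+O\big(L^2/(c\pi_i)^2\big)\qquad(N/2\le t\le2N),\tag{8}$$
$$J_i=z_i-\beta y_i-z_iy_i+\frac{\beta(\beta+1)}2y_i^2+\frac{b_i}{c^2}+\tilde O(c^{-5/2})\qquad(t\in\mathcal W).\tag{9}$$
We say that $i$ is chosen at time $t$ if simulation $t+1$ uses it, and write $\mathbf 1_i$ for the indicator of this event.

**Claim 3.** *On $\mathcal G$, for $i,j\in\Omega$ and $N\le t\le N+w$, we have $J_i-J_j=\tilde O(c^{-2})$. If $\pi_i,\pi_j\ge\delta$, the bound is $O(L^2/c^2)$.*

*Proof.* Suppose first that $\pi_i,\pi_j\ge\delta$. Let $u<t$ be the last time at which $j$ was chosen, so that $J_i(u)\le J_j(u)$. By (a), $t-u=O(LN/c)$. Between $u$ and $t$, the normalizing factors in $y$ and $z$ change by a fraction $O(L/c)$, while $n_j$ and $M_j$ change by $O(1)$. With $m=n_i(t)-n_i(u)$, (4) and (8) give
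$$J_i(t)-J_j(t)\le\frac1{\pi_i}\left[\frac{L(\sqrt m+\sqrt N/c)}{\gamma_t\sqrt t}-\frac{\beta m}t\right]+O(L^2/c^2).$$
The maximum of the bracket over $m\ge0$ is $O(L^2/c^2)$. Exchanging $i$ and $j$ gives the lower bound. For general $i,j\in\Omega$, the same estimates lose only powers of $1/\pi_i$ and $1/\pi_j$, which are at most $L^6$. □

For a process $Z$, write
$$\bar{\mathbb E}Z=\frac1w\sum_{t\in\mathcal W}\mathbb E[\mathbf 1_{\mathcal G}Z(t)].$$
The next claim computes the mean lead of the action being sampled. The method, balancing the drift of a square, comes from queueing theory (Kingman, 1962).

**Claim 4.** *For distinct $i,j\in\Omega$,*
$$\bar{\mathbb E}\big[\mathbf 1_i\,(J_i-J_j)\big]=\frac{v_i}{2\beta c^2}+\tilde O(c^{-5/2}).$$

*Proof.* Let $D_t=N(I_i-I_j)$. On $\mathcal G$, for $N\le t\le N+w$, Claim 3 gives
$$D_t=c\sqrt N\,\big(1+O(c^{-1/2})\big)(J_i-J_j)=\tilde O(\sqrt N/c).\tag{10}$$
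Put $\mu=\beta c/\sqrt N$ and $g_i=N/(n_i+1)=1/\pi_i+\tilde O(c^{-1/2})$. Let $\Delta$ denote the increment from $t$ to $t+1$.

If $i$ is chosen, $N\hat Q_i$ changes by $g_i\big(\Delta M_i+\Delta R_i-(\hat Q_i-V)\big)$, where $\hat Q_i-V=\tilde O(N^{-1/2})$. The increase of $n_i$ lowers $N$ times its exploration bonus by $\mu/\pi_i+\tilde O(\sqrt{c/N})$. The same holds for $j$.

At every step, the common factor $\gamma_tt^{\beta-1/2}$ also changes, by a fraction $O(1/N)$. The two bonuses differ by $\tilde O(N^{-1/2})$, so this changes $D_t$ by $\tilde O(N^{-1/2})$. Using (b), we obtain $\Delta D_t=\xi_t+\psi_t$ with
$$\xi_t=\mathbf 1_i\Big(g_i\Delta M_i-\frac\mu{\pi_i}\Big)-\mathbf 1_j\Big(g_j\Delta M_j-\frac\mu{\pi_j}\Big),\qquad\sum_{t\in\mathcal W}|\psi_t|=\tilde O(\sqrt N).$$

We have $D_t\ge0$ when $i$ is chosen and $D_t\le0$ when $j$ is chosen. Define the overshoot $o_t$ as $(D_t+\xi_t)^-$ in the first case, as $(D_t+\xi_t)^+$ in the second, and as $0$ otherwise. Then $0\le o_t\le|\xi_t|=\tilde O(1)$, and
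$$(D_t+\xi_t)^+-D_t^+=\mathbf 1_i\xi_t+o_t,$$
$$\big((D_t+\xi_t)^+\big)^2-(D_t^+)^2=\mathbf 1_i(2D_t\xi_t+\xi_t^2)\pm o_t^2.$$
Sum these identities over $\mathcal W$. The left sides telescope, apart from the terms $\psi_t$. By (10), the two sums are $\tilde O(\sqrt N)$ and $\tilde O(N/c)$, respectively.

On $\mathcal G$, the sums $\sum g_i\Delta M_i$ and $\sum D_tg_i\Delta M_i$ agree with martingale transforms whose predictable integrands are truncated at the bounds above. These transforms have mean zero and $L^2$ norm $\tilde O(N)$. By (5) and Cauchy–Schwarz, their expectations on $\mathcal G$ are $O(N/c)$.

The first identity now gives
$$\mathbb E\Big[\mathbf 1_{\mathcal G}\sum o_t\Big]=\tilde O(\sqrt N+w\mu+N/c)=\tilde O(N/c),$$
and hence the same bound for $\sum o_t^2$. Next, $\mathbf 1_i\xi_t^2=(\Delta M_i)^2/\pi_i^2+\tilde O(c^{-1/2})$. By (c) and (5),
$$\mathbb E\Big[\mathbf 1_{\mathcal G}\sum\mathbf 1_i\xi_t^2\Big]=\frac{wv_i}{\pi_i}+\tilde O(N/c).$$
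The second identity therefore yields
$$\frac{2\mu w}{\pi_i}\,\bar{\mathbb E}[\mathbf 1_iD]=\frac{wv_i}{\pi_i}+\tilde O(N/c).$$
Thus $\bar{\mathbb E}[\mathbf 1_iD]=(v_i+\tilde O(c^{-1/2}))/(2\mu)$, and (10) gives the claim. □

We now compare the two actions $a$ and $d$ of the theorem. The leading term in Claim 4 does not depend on $j$. So, for a third action $i\in\Omega$,
$$\bar{\mathbb E}[\mathbf 1_i(J_a-J_d)]=\bar{\mathbb E}[\mathbf 1_i(J_i-J_d)]-\bar{\mathbb E}[\mathbf 1_i(J_i-J_a)]=\tilde O(c^{-5/2}).$$
By (a), actions outside $\Omega$ are chosen in a fraction $O(L^{-6})$ of $\mathcal W$. At those times $J_a-J_d=O(L^2/c^2)$ by Claim 3. Summing over the chosen action,
$$\bar{\mathbb E}[J_a-J_d]=\frac{v_a-v_d}{2\beta c^2}+O\Big(\frac1{Lc^2}\Big).\tag{11}$$

It remains to evaluate the quadratic terms in (9). Let $\bar z=\sum_{i\in\Omega}\pi_iz_i$, which is $O(L/c)$ on $\mathcal G$. By (8) and Claim 3, $\beta y_i=z_i-J_a+\tilde O(c^{-2})$ for all $i\in\Omega$. Multiply by $\pi_i$, sum, and use (a) together with $\pi(\Omega)=1-O(L^{-6})$. This gives $J_a=\bar z+O(1/(cL^2))$, and so
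$$\beta y_i=z_i-\bar z+O\big(1/(cL^2)\big).$$
The martingales $M_i$ are centered and orthogonal, and their fourth moments are $O(N^2)$. By (c) and (5),
$$\bar{\mathbb E}z_i=O(c^{-3}),\qquad\bar{\mathbb E}[z_iz_j]=\mathbf 1_{\{i=j\}}\frac{v_i}{\pi_ic^2}+\tilde O(c^{-3}).$$
For $i\in\{a,d\}$, equation (9) therefore becomes, up to $O(1/(Lc^2))$,
$$\beta\,\bar{\mathbb E}y_i=-\bar{\mathbb E}J_i+\frac{b_i}{c^2}-\frac{v_i/\pi_i-v_i}{\beta c^2}+\frac{\beta+1}{2\beta}\Big(\frac{v_i/\pi_i-2v_i}{c^2}+\bar{\mathbb E}\bar z^2\Big).$$
Subtract the two equations and insert (11):
$$\bar{\mathbb E}y_a-\bar{\mathbb E}y_d=\frac{f_a-f_d}{\beta c^2}+O\Big(\frac1{Lc^2}\Big),\qquad f_i=b_i-\frac{v_i}{2\beta}\Big(2\beta+1+\frac{1-\beta}{\pi_i}\Big).\tag{12}$$
For $\beta=1$ we have $f_i=F^\pi(s,i)$. Finally, $X(i)=\pi_i(1+\bar{\mathbb E}y_i)+O(\mathbb P(\mathcal G^c))$ and $\bar{\mathbb E}y_i=O(L/c)$ for $i\in\{a,d\}$. Taking logarithms proves the theorem. □

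## 4 Risk Attitudes of Other Optimistic Algorithms

**Theorem 2.** *Suppose that every action at every state is optimal. Run the search of Example 2 from $s$, and let $\pi$ be the uniform policy. As $N\to\infty$,*
$$X(a)=\frac1{K_s}+\frac{f_a-\bar f}{\beta K_s^2\lambda_N}+o\Big(\frac1{\lambda_N}\Big),\qquad f_a=b^\pi(s,a)-\frac{2\beta+1+(1-\beta)K_s}{2\beta}\,v^\pi(s,a),$$
*where $\bar f$ is the average of the $f_a$. In particular, for UCB and UCT without biases,*
$$X(a)=\frac1{K_s}-\frac{K_s+4}{K_s^2\lambda_N}\,\big(v^\pi(s,a)-\bar v\big)+o\Big(\frac1{\lambda_N}\Big),$$
*where $\bar v$ is the average of the $v^\pi(s,a)$.*

*Proof.* Here $c^2\asymp\log N$, so (2) holds for large $N$. Add to $\mathcal G$ the requirement that $|M_e[n]|\le L\sqrt n$ for all edges and all $n\le2N$. Azuma's maximal inequality on dyadic blocks bounds the failure probability by $O(e^{-L^2/C}\log N)$, so (5) still holds.

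There are no irregular steps. On $\mathcal G$ we thus have $|\hat Q_i-V|\le2L/\sqrt{n_i}$ for every tried action at every node. Suppose that $j$ is chosen at a node with count $t\ge N/c$, and that $n_j>n_i$. The bonus of $i$ is at least $c/(C\sqrt{n_i})$, and the bonus of $j$ is $(n_i/n_j)^\beta$ times that of $i$. So $I_j\ge I_i$ implies
$$1-(n_i/n_j)^\beta\le CL/c.$$
It follows that $n_j-n_i=O(LN/c)$ at all times, which gives (7).

Facts (a)–(c) follow as before, with $\Omega$ the set of all root actions. Fact (d) holds with $\omega=0$ and $\gamma_t=\sqrt{K_s\lambda_t}$. Now apply (12) and use $\sum_iy_i=0$. □

### 4.1 Risky Choices

Haupt and Narayanan (2022) simulate UCB with $\lambda_t=2\log(1+t\log^2t)$ on a safe arm and a Rademacher arm for 5,000 rounds. They report that the probability of the risky arm levels off near 46.5%. Theorem 2 gives the expected risky share
$$\frac12-\frac3{4\lambda_N}+o(1/\lambda_N).$$
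The two explicit terms come to 46.5% at $N=1{,}000$ and 47.1% at $N=5{,}000$. The theorem gives no numerical error bound at these sizes, but it suggests that the plateau is a bias that decays logarithmically. To leading order, the extra mean reward that restores equal shares is $3/\sqrt{2\lambda_NN}$.

Their Appendix A suggests that UCT is risk-averse too. On trees of tied actions, Theorem 2 confirms this at order $1/\log N$, with the variance of the whole return as the measure of risk. It also shows that the bias vanishes in the limit.

### 4.2 Risk Affinity

The weight on variance has the sign of $2\beta+1+(1-\beta)K_s$. For $\beta=2$ this is $5-K_s$. The same algorithm therefore favors low variance among four actions and high variance among six. Only for AlphaZero's exponent $\beta=1$ is the weight independent of the number of actions.

## 5 Impact of Risk Preferences on Training

### 5.1 Training in Markov Decision Processes

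AlphaZero fits its prior to visit frequencies under a cross-entropy loss, whose minimizer is the expected visit distribution. We model this by a sequence of tabular priors, starting from the uniform prior $P_0$.

Given $P_k$, consider at each nonterminal state $s$ the search (1) with prior $P_k$ below the root and prior $(1-\varepsilon)P_k(\cdot\mid s)+\varepsilon\eta$ at the root. The *root noise* $\eta$ is any independent random probability vector, for example a Dirichlet vector. The new prior $P_{k+1}(\cdot\mid s)$ is any probability vector within $c^{-4}$ of the expected visit distribution in each coordinate. The value estimates may change arbitrarily between generations.

**Theorem 3.** *For every $\delta>0$ there are $\theta,\tau,c_0>0$ such that, under (2) and for $0\le\varepsilon\le\theta/c^2$,*
$$P_k\big(A^*(s)\mid s\big)\ge1-\delta\qquad\text{for all nonterminal }s\text{ and all }k\ge\tau c^2.$$

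*Proof.* We may take $\delta,\theta\le1$.

**Claim 5.** *For all $k\ge1$, every inferior action has prior at most $c^{-3}$. There is a constant $\kappa_0>0$ such that every optimal action has prior at least $\kappa_0$ under $P_1$.*

*Proof.* By induction on $k$, Claim 1 applies to every search. An inferior root action thus has expected share at most $Cc/\sqrt N+\mathbb P(\mathcal G^c)\le c^{-4}$. This proves the first statement.

For the second, consider a search under $P_0$ on the event $\mathcal G$. Claim 1 with $p=1$ gives $|S_i|\le C(L\sqrt N+c\sqrt{n_i})$ at the root. The action used most often in the first $N$ simulations is optimal. At its last selection among them, its count is at least $N/K-1$, so its index is at most $V+Cc/\sqrt N$. At that moment, every optimal action $a$ has an index that is no larger, and a prior of at least $1/(2K)$. Hence
$$\frac{c\sqrt N}{C}\le C\big(L\sqrt N+c\sqrt{n_a}\big)+\frac{Cc(1+n_a)}{\sqrt N}.$$
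For large $c$ this forces $n_a\ge N/C'$. □

For $k\ge1$, Theorem 1 and (7) now apply conditionally on the root noise, with bounds that are uniform in it. Write $F^k$ for $F^\pi$ with $\pi$ obtained from $P_k$. At each state we get two facts.

**(i)** Every prior changes by $O(L/c)$ from one generation to the next.

**(ii)** If two optimal actions $a,d$ have priors at least $\delta'$, their log odds change by
$$c^{-2}\big(F^k(s,a)-F^k(s,d)+\mathrm{err}\big),\qquad|\mathrm{err}|\le C\theta/\delta'+C(\delta')/L.$$

For each fixed $\delta'$, the error is as small as we wish once $\theta$ is small and $c$ is large.

**Claim 6.** *For every $\tau_1>0$ there is $\kappa>0$ such that, for small $\theta$ and large $c$, all optimal actions have prior at least $\kappa$ in generations $1\le k\le\lceil\tau_1c^2\rceil$.*

*Proof.* Let $B$ bound all differences of values of $F^\pi$, and put $\kappa=\kappa_0e^{-(B+1)\tau_1}/(2K)$. Apply (ii) with $\delta'=\kappa$ and $|\mathrm{err}|\le1$. If the claim holds in all earlier generations, the ratio of any two optimal priors is still at least $\kappa_0e^{-(B+1)\tau_1}$. The largest of them is at least $1/(2K)$, so all are at least $\kappa$. □

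We prove the theorem by induction on the height of $s$, for all $\delta$ at once. If every optimal action at $s$ is preferred, Claim 5 suffices. Otherwise, let $g>0$ be the smallest gap in $F^*(s,\cdot)$ between a preferred action and an optimal action that is not preferred.

The values $F^k(s,\cdot)$ depend only on the priors at states of lower height. They are within $C\delta_1$ of $F^*(s,\cdot)$ if those priors give weight at least $1-\delta_1$ to preferred actions. By induction there is thus $\tau_1$ such that
$$|F^k(s,\cdot)-F^*(s,\cdot)|\le g/4\qquad\text{for all }k\ge k_1=\lceil\tau_1c^2\rceil.$$
At height one this holds trivially. Take $\kappa$ from Claim 6, and define
$$q_k=\frac{\max_{a\in\mathcal O(s)\setminus A^*(s)}P_k(a\mid s)}{\max_{a\in A^*(s)}P_k(a\mid s)},\qquad\delta'=\frac{\delta\kappa}{16K^2}.$$
Decrease $\theta$ and increase $c_0$ so that $|\mathrm{err}|\le g/4$ in (ii) and the changes in (i) are at most $\delta'$.

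We have $q_{k_1}\le1/\kappa$. Suppose that $k\ge k_1$ and $q_k\le1/\kappa$. Then the preferred action $d$ of largest prior has $P_k(d\mid s)\ge\kappa/(2K)$. Let $a$ be optimal but not preferred.

- If $P_k(a\mid s)\ge\delta'$, then by (ii) the odds of $a$ against $d$ are multiplied by at most $e^{-g/(4c^2)}$.
- If $P_k(a\mid s)<\delta'$, then by (i) the new odds are at most $2\delta'\cdot4K/\kappa=\delta/(2K)$.

Hence
$$q_{k+1}\le\max\big\{e^{-g/(4c^2)}q_k,\ \delta/(2K)\big\}.$$
In particular $q_{k+1}\le1/\kappa$, so the inequality holds for all $k\ge k_1$. After $O(c^2)$ further generations, $q_k\le\delta/(2K)$ holds permanently. The actions outside $A^*(s)$ then have total prior at most $\delta/2+Kc^{-3}\le\delta$. □

### 5.2 Variance, Certainty Equivalents and Games

**Corollary 1.** *In the sense and under the assumptions of Theorem 3:*

1. *Without biases, training concentrates on the optimal policies whose return has the least variance.*
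2. *Offered a sure $0$ or a centered lottery of variance $\sigma^2$ plus $b/(c\sqrt N)$, training concentrates on the sure payment if $b<\frac32\sigma^2$, and on the lottery if $b>\frac32\sigma^2$.*
3. *In a turn-based zero-sum game with chance moves and no biases, self-play concentrates on the pairs of minimax strategies whose outcome has the least variance, among those that play optimally at every state.*

*Proof.* The first two parts follow from Definition 1. For the third, let $V$ be the minimax value, and apply (1) to negated returns at the minimizer's nodes. The proofs use irregular steps only through their number, whatever their sign, and compare indices only within a node. They therefore apply from the viewpoint of either player. Negation preserves variance, so both players have $F^\pi=-\frac32v^\pi$, and the induction for Theorem 3 is unchanged. □

For $0<b<\frac32\sigma^2$ in the second part, the lottery has strictly higher mean, and further training never restores it.

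### 5.3 A Fixed Exploration Constant

For the risky choice of Haupt and Narayanan (2022), neither large $c$ nor a random budget is needed.

**Proposition 1.** *Consider one choice between a sure $0$ and a bounded centered lottery of variance $\sigma^2>0$. Fix any constant schedule $c_t=c>0$. Let each search use exactly $N$ simulations and no root noise. Let $p_0=\frac12$, and let $p_{k+1}$ be the expected share of the safe action when its prior is $p_k$. Then*
$$\lim_{N\to\infty}\ \liminf_{k\to\infty}p_k=1.$$

*Proof.* Consider a search with safe prior $p\in[\frac12,1]$. Let $n$ be the final number of risky draws and $M$ their sum. Put
$$Y=\frac{N-n+2}{N+2},\qquad Z=\frac M{c\sqrt N}.$$
We first show that, on every path,
$$p/Y\le1+Z+O(N^{-1/2}).\tag{13}$$
While the safe action is untried, its index grows like $\sqrt t$ and the other index stays bounded. So it is tried within a constant number $t_0\ge1$ of simulations. If $n\le t_0+1$, then (13) is immediate. Otherwise, compare the indices at the time $u<N$ of the last risky choice:
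$$M+O(1)\ge c\sqrt u\,\Big(\frac{pn}{u-n+2}-(1-p)\Big).$$
The right side is nonincreasing in $u$, and at $u=N$ it equals $c\sqrt N(p/Y-1)$. This proves (13).

Since $\mathbb EZ=0$, $Y\le 1$ and $Y=2p-p^2/Y+(Y-p)^2/Y$, we obtain
$$\mathbb EY\ge p+\mathbb E(Y-p)^2-O(N^{-1/2}).\tag{14}$$

Fix $\delta\in(0,\frac14)$. We claim that $\mathbb E(Y-p)^2$ is bounded away from zero for large $N$, uniformly in $p\in[\frac12,1-\delta]$. Suppose that it tends to zero along a sequence with $N\to\infty$. By (13), $Z^-\to0$ in probability. As $\mathbb EZ=0$ and $\mathbb EZ^4$ is bounded, it follows that $\mathbb EZ^2\to0$. But
$$\mathbb EZ^2=\frac{\sigma^2\,\mathbb En}{c^2N}=\frac{\sigma^2(1-p)}{c^2}+o(1),$$
a contradiction.

For large $N$, (14) thus shows that $p_k$ rises by a fixed amount while it lies in $[\frac12,1-\delta]$, and never falls by more than $O(N^{-1/2})$ in one step. Hence $\liminf_kp_k\ge1-2\delta$. □

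## 6 Related Work

**Emergent risk aversion.** The mechanism by which adaptive sampling penalizes noisy alternatives is known as the hot stove effect (Denrell and March, 2001; Denrell, 2007). Haupt and Narayanan (2022) establish it for ε-Greedy and introduce certainty equivalents for algorithms. The journal version (Haupt and Narayanan, 2024) shows that optimism restores risk neutrality in the limit. Theorem 3 shows that this remedy can fail when an optimistic search is trained on its own output, because a vanishing bias per search decides the long-run policy.

**Allocations of index algorithms.** Kalvit and Zeevi (2021) prove that UCB divides its pulls evenly among tied arms in the limit. Chen and Lu (2025) prove a central limit theorem for the counts with two arms. Wang, Chen and Lu (2026) find the leading bias of sample means under stable index rules. The last two papers linearize the condition that indices are equal, and (8) follows that idea. The expected shares require the next order, at which the indices can no longer be treated as equal. Omitting Claim 4 would give the coefficient $2/(c\sqrt N)$ in place of $3/(c\sqrt N)$.

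**Tree search.** The rule (1) is used in AlphaZero, in MuZero (Schrittwieser et al., 2020), and in the latter's extension to chance moves (Antonoglou et al., 2022). Grill et al. (2020) interpret the visit distribution as an approximate regularized improvement of the prior with respect to the search's own value estimates. Theorem 1 identifies, in terms of the environment, the objective that this step improves on average. Santos et al. (2026) design a tree search for exponential utility, whereas here that utility arises from the ordinary rule.

**Risk-sensitive control.** Minimizing variance among mean-optimal policies goes back to Mandl (1971), and exponential utility in Markov decision processes to Howard and Matheson (1972). Expansion (3) is the approximation of Pratt (1964).

## 7 Conclusion and Discussion

### 7.1 A Decision Theory for AlphaZero

Haupt and Narayanan (2022) show that the finite-time preferences of ε-Greedy can be intransitive. In the regime studied here, and to leading order, tabular AlphaZero does admit a classical description. It ranks nearly tied actions by expected exponential utility, and a single coefficient serves all states, menus, horizons and reward distributions. The exploration constant and the search budget together set a price of risk.

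### 7.2 Scope and Open Questions

Our model is an idealization of the deployed system. It uses a tabular prior, trains at every state, and samples from the true process. It omits value normalization, tree reuse and transpositions. The budget is large enough for the value network to have no effect. In a deterministic game $\sigma^2=0$, and the risk term vanishes.

Three restrictions seem most worth removing. First, the random budget enters only because Claim 4 is a time average; we have not proved Theorems 1–3 for a deterministic budget. Second, Theorem 3 does not cover root noise of constant weight, which is common in practice and pulls the prior toward the mean of the noise. Third, for moderate $c$ we have only Proposition 1. Whether training selects minimum variance in general processes for every $c$ remains open.
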